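# Quantum time-evolution, Fisher information and the absence of continuous time crystals in finite-range chains with complete noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast averages can change in an open quantum lattice system long after its preparation. The sites are finite-dimensional, and the Lindblad generator is time-independent, with bounded terms of finite range. Every site is exposed to a fixed, arbitrarily weak noise that is complete in an algebraic sense. For qubits, this admits spontaneous emission and every other single-qubit noise except pure dephasing. For such chains, we prove that the rate of change of any local observable is $O(1/\sqrt{\ln t})$, uniformly in the length and the initial state. Hence every long-time limit point of the infinite chain is stationary, and there is no continuous time crystal. No spectral gap, translation invariance or detailed balance is assumed. For a chain of $N$ sites, the temporal Fisher information is $O(N/t)$, and an oscillating mode of fixed frequency has lifetime $O(N)$. The lifetime bound holds in every dimension up to logarithms. These results follow from a fluctuation-response inequality that also covers Hamiltonians outside the Lindblad span.

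## I. Introduction

The state of a relaxing system carries information about the time that has elapsed. Ito and Dechant [1] turned this observation into a speed limit. They treated time as a parameter to be estimated, so that the Cramér-Rao bound limits the rate of change of any average by its fluctuations and the temporal Fisher information. They also showed that this information cannot increase under time-independent Markovian dynamics. Both statements have quantum counterparts [2–4], and the temporal Fisher information has since been bounded by thermodynamic and energetic costs [5].

For a macroscopic system, monotonicity leaves open whether the motion ever stops. An experiment typically observes a few sites. The remaining sites are hidden variables, which can make the observed Fisher information grow [1], and an infinite system has an unlimited supply of them. It might therefore oscillate forever although its generator is constant. Such a system is called a continuous time crystal. Persistent oscillations occur with all-to-all couplings [6,7], and in lattices where a symmetry shields some degrees of freedom from the noise [8]. Mean-field theory also predicts them for driven spin lattices with spontaneous emission [9,10].

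Several no-go theorems are known. Watanabe and Oshikawa [11] treat thermal equilibrium, and Ogami and Tajima [12] treat open systems that receive no external thermodynamic resources. For arbitrary driving, Mountford [13] and Ramírez and Varadhan [14] proved that a *classical* finite-range particle system in one dimension has only stationary limit points. To our knowledge, no corresponding theorem was available for driven quantum chains.

The obstacle is the Hamiltonian. A classical jump process advances only through random events, whereas Hamiltonian motion has no intrinsic randomness. In quantum metrology, noise is known to limit precision when the Hamiltonian lies in the *Lindblad span*, the linear span of $\mathbb 1$, $L_\mu$, $L_\mu^\dagger$ and $L_\mu^\dagger L_\nu$, where $L_\mu$ are the jump operators. Otherwise, sufficiently fast error correction restores the noiseless scaling with time [15,16]. For spontaneous emission, even an Ising interaction lies outside this span. Nor does weak noise simply erase all memory. Noisy local dynamics can store a bit forever in one dimension [17], and can protect quantum information in two [18].

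In this work, we overcome this obstacle for time-independent, bounded, finite-range generators on finite-dimensional sites, provided that each site is subject to *complete* noise, as defined in Sec. II. Our first main result is a local speed limit for chains which tends to zero at long times and does not depend on the system size. It excludes continuous time crystals in this class. Our second main result concerns finite systems in any dimension: up to logarithms, the lifetime of an oscillation grows at most like the number of sites.

Both follow from a third result, which bounds the response to arbitrary local Hamiltonians in terms of the fluctuations created by the noise. Its proof uses the fact that the noise reveals multi-site operators over a finite time window. We extrapolate analytically to a window of zero length. In one dimension, a self-consistent estimate removes the loss that this extrapolation would otherwise cause.

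## II. Intrinsic speed of noisy lattice dynamics

We consider a set $\Omega\subset\mathbb Z^d$ of $N$ sites, each with Hilbert space $\mathbb C^q$. Distances are measured in the maximum norm, and $\|\cdot\|$ is the operator norm. In the Heisenberg picture, the generator is $\mathcal L=\sum_{x\in\Omega}\mathcal L_x$, with

$$
\mathcal L_xX=i[h_x,X]+\sum_{a=1}^m\Big(L_{xa}^\dagger XL_{xa}-\tfrac12\{L_{xa}^\dagger L_{xa},X\}\Big). \tag{1}
$$

We abbreviate $\mu=(x,a)$. For an arbitrary initial state $\rho_0$, we write $\langle X\rangle_t=\operatorname{tr}(\rho_0\,e^{t\mathcal L}X)$. The variance of a Hermitian observable $O$ is $\langle\Delta O^2\rangle_t$. We make two assumptions.

**(A1) Locality.** The operators $h_x=h_x^\dagger$ and $L_{xa}$ are time-independent, have norm at most $1$, and act within distance $R$ of $x$, where $R\ge1$ is an integer.

**(A2) Complete noise.** There are $q\times q$ matrices $c_1,\dots,c_{m_0}$ such that, for every $x$ and $a\le m_0$, the operator $L_{xa}$ is $c_a$ acting on site $x$. The products

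$$
(P^\dagger)^j\,Q^k,\qquad P,Q\in\operatorname{span}\{c_a\},\quad j,k\ge0, \tag{2}
$$

span all $q\times q$ matrices.

The norm bound only fixes the unit of time. Completeness is unchanged when the $c_a$ are rescaled by nonzero factors, so the noise may be arbitrarily weak. The Hamiltonian and the other jump operators are otherwise unrestricted, and may vary from site to site.

Throughout, $C$, $K$ and $p$ denote constants that depend only on $d,q,R,m$ and the matrices $c_a$. Their values may change between formulas. They never depend on $N$, $t$, $\rho_0$ or $O$.

The temporal quantum Fisher information $I(t)$ is the smallest number such that

$$
\big(d_t\langle O\rangle_t\big)^2\le I(t)\,\langle\Delta O^2\rangle_t \tag{3}
$$

for all observables [2,4]. Its square root is the quantum version of the intrinsic speed of Ref. [1]. Since $I(t)$ is additive over independent systems, Eq. (3) typically says nothing about a local observable as $N\to\infty$. The following bound survives this limit.

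**Theorem 1.** *Assume (A1), (A2) and $d=1$. Let $t>\ell\ge1$, and let $O$ be an observable supported on at most $\ell$ consecutive sites. Then*

$$
\big|d_t\langle O\rangle_t\big|\le K\sqrt{\frac{\langle\Delta O^2\rangle_t}{\ln(t/\ell)}}+Ke^{-\ell}\|O\|. \tag{4}
$$

We derive this in Sec. V. If $O$ is supported on $\ell_0$ consecutive sites, we may choose $\ell=\sqrt t$ and take the supremum over initial states. This gives

$$
\big\|d_t\,e^{t\mathcal L}O\big\|\le\frac{K\|O\|}{\sqrt{\ln t}}\qquad\text{for }t\ge\max(2,\ell_0^2). \tag{5}
$$

## III. Absence of continuous time crystals

Suppose that (A1) and (A2) hold on all of $\mathbb Z$. For a finite interval $\Omega$, we keep the on-site noise in $\Omega$, and keep the other terms at $x$ whenever $[x-R,x+R]\subset\Omega$. As $\Omega$ increases to $\mathbb Z$, the evolution of each local operator converges in norm. The limit is a semigroup $T_t$ of unital completely positive maps on the quasi-local algebra, the norm closure of the local operators [19].

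**Corollary.** *For an infinite chain satisfying (A1) and (A2), every quasi-local $O$ and every $\tau>0$ satisfy*

$$
\lim_{t\to\infty}\|T_{t+\tau}O-T_tO\|=0. \tag{6}
$$

*For any initial state $\psi$, every weak-$*$ limit point of $\psi\circ T_t$ as $t\to\infty$ is stationary. In particular, every time-periodic state is stationary.*

*Proof.* For local Hermitian $O$, integrate Eq. (5) from $t$ to $t+\tau$ and let $\Omega$ increase to $\mathbb Z$. This gives Eq. (6), which extends to all $O$ by linearity and because $T_t$ is a contraction. If $\psi\circ T_{t_n}\to\psi_\infty$ with $t_n\to\infty$, then

$$
\psi_\infty(T_\tau O-O)=\lim_n\psi(T_{t_n+\tau}O-T_{t_n}O)=0 .
$$

Finally, a periodic state is a limit point of its own orbit. ∎

Time crystals are also defined through macroscopic order parameters or two-time correlations [11]. Since Eq. (5) is a bound in operator norm, it covers these definitions too. It passes to spatial averages of observables of bounded diameter and norm by the triangle inequality. It also bounds the time derivative of $\operatorname{tr}[\rho_0(e^{t\mathcal L}O)X]$ for every $X$ with $\|X\|\le1$. None of these quantities can approach a nonconstant periodic function, even if $N\to\infty$ is taken first.

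The corollary does not assert that the stationary state is unique, and uniqueness can fail [17]. It also does not exclude an ever slower drift among stationary states.

## IV. Lifetime of oscillations in finite systems

Our second result applies to all observables, including nonlocal ones.

**Theorem 2.** *Assume (A1) and (A2), and let $t\ge2$. If $d=1$, then*

$$
I(t)\le\frac{KN}{t}. \tag{7}
$$

*In any dimension, every observable satisfies*

$$
\big(d_t\langle O\rangle_t\big)^2\le\frac{KN}{t}\,\ln^p(Nt)\,\|O\|^2. \tag{8}
$$

For chains, Eq. (7) supplements the monotonicity of the Fisher information with a rate of decay that requires no spectral gap.

The theorem also constrains the spectrum. Let $\mathcal LX=(-\Gamma+i\omega)X$ with $X\ne0$. Applying Eq. (8) to the Hermitian and anti-Hermitian parts of $X$, for all initial states, gives

$$
\omega^2e^{-2\Gamma t}\le KNt^{-1}\ln^p(Nt).
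$$

Thus $\Gamma=0$ forces $\omega=0$. For $0<\Gamma\le1/2$, the choice $t=1/\Gamma$ yields

$$
\omega^2\le KN\,\Gamma\,\ln^p(N/\Gamma). \tag{9}
$$

For $d=1$, the logarithm can be omitted by Eq. (7).

At a fixed nonzero frequency, the lifetime $1/\Gamma$ is therefore at most proportional to the volume, up to logarithms. A lifetime proportional to the volume is found numerically for synchronized classical oscillators [20]. Under our assumptions, neither entanglement nor autonomous error correction can improve on this by a power of $N$. The conclusion resembles the approximate Eastin-Knill theorems [21], which limit error correction in the presence of a continuous transversal symmetry. Here the symmetry is the interacting, dissipative time-evolution itself.

## V. Fluctuations and response

We fix the final time $t$ and an observable $O$. For $0\le s\le t$, we set

$$
O_s=e^{(t-s)\mathcal L}O,\qquad \|X\|_s^2=\langle X^\dagger X\rangle_s .
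$$

We will repeatedly use $\|O_s\|\le\|O\|$, $|\langle X\rangle_s|\le\|X\|_s$ and $\|WX\|_s\le\|W\|\,\|X\|_s$.

Expanding Eq. (1) gives the product rule [22]

$$
\mathcal L(XY)=(\mathcal LX)Y+X\mathcal LY+\sum_\mu[L_\mu^\dagger,X]\,[Y,L_\mu]. \tag{10}
$$

The average $\langle O_s\rangle_s$ does not depend on $s$. Hence Eq. (10) implies

$$
d_s\langle\Delta O_s^2\rangle_s=\sum_xD_x(s),\qquad D_x(s)=\sum_a\big\|[O_s,L_{xa}]\big\|_s^2 .
$$

Thus $D_x(s)$ is the rate at which jumps at $x$ contribute to the final variance, and

$$
\int_0^tds\sum_xD_x(s)\le\langle\Delta O^2\rangle_t. \tag{11}
$$

The response of $\langle O\rangle_t$ to a Hamiltonian pulse $X$ at time $s$ is $i\langle[X,O_s]\rangle_s$. We define

$$
\chi_x(s)=\sup_X\big|\langle[X,O_s]\rangle_s\big|,\qquad
\mathcal R=\int_0^{t-1}ds\sum_x\chi_x(s)^2,
$$

where $X$ ranges over all operators of norm at most $1$ acting within distance $2R$ of $x$.

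**Theorem 3.** *Assume (A1) and (A2), and let $O$ be any observable. If $d=1$ and $t\ge1$, then*

$$
\mathcal R\le K\,\langle\Delta O^2\rangle_t. \tag{12}
$$

*In any dimension, for $t\ge2$,*

$$
\mathcal R\le K\ln^p(Nt)\,\|O\|^2. \tag{13}
$$

The proof is given in Appendices B and C. Equation (12) is a fluctuation-response inequality in the sense of Dechant and Sasa [23]. What is new is that it holds uniformly in $N$ for every local perturbation, whether or not it lies in the Lindblad span.

To obtain the speed limits, we note that for every $s\in[0,t]$,

$$
d_t\langle O\rangle_t=\sum_x\langle\mathcal L_xO_s\rangle_s . \tag{14}
$$

The jump operator $L_\mu$ contributes $\operatorname{Re}\langle L_\mu^\dagger[O_s,L_\mu]\rangle_s$ to this sum. Therefore

$$
|\langle\mathcal L_xO_s\rangle_s|\le\chi_x(s)+\sqrt{mD_x(s)} .
$$

Setting $S(s)=\sum_x\langle\mathcal L_xO_s\rangle_s^2$ and using Eq. (11), we find

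$$
\int_0^{t-1}ds\,S(s)\le2\mathcal R+2m\,\langle\Delta O^2\rangle_t. \tag{15}
$$

*Proof of Theorem 2.* By Eq. (14) and the Cauchy-Schwarz inequality, $(d_t\langle O\rangle_t)^2\le NS(s)$. Integrate over $0\le s\le t-1$, and use Eq. (15) and Theorem 3. ∎

*Proof of Theorem 1.* Let $u=t-s\in[\ell,t]$. By Appendix A, there is a set of at most $Cu$ sites outside which the terms of Eq. (14) have absolute values summing to at most $Ce^{-u}\|O\|$. Applying the Cauchy-Schwarz inequality inside this set gives

$$
\frac1u\Big(|d_t\langle O\rangle_t|-Ce^{-\ell}\|O\|\Big)_+^2\le C\,S(t-u).
$$

We integrate over $\ell\le u\le t$. The left side acquires the factor $\ln(t/\ell)$. By Eqs. (12) and (15), the right side becomes at most $K\langle\Delta O^2\rangle_t$. This is Eq. (4). ∎

The idea of spreading a time shift over the past of a local observable comes from the classical theorem [13,14]. It is marginal, because $\int du/u$ barely diverges. An additional factor $\ln^2u$ in the denominator would destroy it. This is why Theorem 1 needs Eq. (12), with no logarithmic loss.

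Theorem 3 also limits the estimation of other parameters. In a chain, add $\vartheta\sum_xX_x$ to the Hamiltonian, with Hermitian $X_x$ as in the definition of $\chi_x$. At $\vartheta=0$,

$$
|\partial_\vartheta\langle O\rangle_t|\le\int_0^tds\sum_x\chi_x(s).
$$

We use Eq. (12) up to time $t-1$, and afterwards the uncertainty relation $\chi_x(s)^2\le4\langle\Delta O^2\rangle_t$. The quantum Fisher information about $\vartheta$ is then at most $K(Nt+N^2)$. For $t\ge N$, this is the standard quantum limit. In this setting, time-independent local error correction of bounded strength cannot reproduce the Heisenberg scaling that fast control achieves [16].

## VI. Examples

### A. Complete noise

For a qubit, suppose that $\operatorname{span}\{c_a\}$ contains a matrix $c$ with traceless part $(\mathbf a+i\mathbf b)\cdot\boldsymbol\sigma$, where the real vectors $\mathbf a$ and $\mathbf b$ are linearly independent. Then $\mathbb 1,c,c^\dagger,c^\dagger c$ span all $2\times2$ matrices, because $c^\dagger c$ has a nonzero component along $(\mathbf a\times\mathbf b)\cdot\boldsymbol\sigma$. If no such $c$ exists, all traceless parts are proportional to one Hermitian matrix. Thus every nontrivial qubit noise is complete, except pure dephasing along a single axis.

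For a higher spin, the lowering operator $S^-$ alone is complete. Label the levels from the bottom. Then $(S^+)^j(S^-)^k$ is a nonzero multiple of $|j\rangle\langle k|$ plus terms $|j+i\rangle\langle k+i|$ with $i\ge1$, so these products form a basis.

Some assumption of this kind is necessary. If each site contains a noisy qubit and a decoupled noiseless one, the latter can precess forever.

### B. Driven spin chains with spontaneous emission

Let $L_x=\sqrt\gamma\,\sigma_x^-$ with $\gamma>0$, and

$$
h_x=\mathbf f\cdot\boldsymbol\sigma_x+\sum_{\alpha=1}^3J_\alpha\,\sigma_x^\alpha\sigma_{x+1}^\alpha .
$$

This family contains the nearest-neighbor Rydberg model [9] and the driven Heisenberg model [10], both of which have limit cycles in mean-field theory. For $J_3\ne0$, the Hamiltonian lies outside the Lindblad span. The corollary shows that the infinite chain has no nonconstant periodic state for any values of the parameters. The same holds for ladders of fixed width, which are finite-range chains after relabeling the sites.

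### C. Hamiltonians in the Lindblad span

Suppose that each $h_x$ is a linear combination, with uniformly bounded coefficients, of $\mathbb 1$, $L_\mu$, $L_\mu^\dagger$ and $L_\mu^\dagger L_\nu$, with $\mu,\nu$ at bounded distance from $x$. We have

$$
\langle[L_\mu^\dagger L_\nu,O_s]\rangle_s=\langle L_\mu^\dagger[L_\nu,O_s]\rangle_s+\langle[L_\mu^\dagger,O_s]L_\nu\rangle_s .
$$

This bounds $|\langle[h_x,O_s]\rangle_s|$ directly by the nearby $\sqrt{D_y(s)}$, which is the mechanism behind the bounds of Refs. [15,16]. The argument of Sec. V then proves Theorem 1 without (A2), with a constant depending on these coefficients and distances. The case $h_x=0$ includes classical finite-range particle systems and recovers the theorem of Refs. [13,14].

## VII. Discussion

Hidden variables can increase the Fisher information of an observed subsystem. In a finite-range chain with complete noise, however, they cannot deliver timing information fast enough to sustain an oscillation. Such a chain may remember its initial state forever, but its local evolution slows to zero.

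Several questions remain open. Our constants are large for weak noise, and we do not know whether the rate $1/\sqrt{\ln t}$ is optimal. We also do not know whether the logarithms in Eqs. (8) and (9) are necessary for $d\ge2$. These bounds do not exclude time crystals in infinite systems with $d\ge2$. Finally, the proof does not cover pure dephasing with a general Hamiltonian, long-range interactions or unbounded bosonic modes.

## Appendix A: Light cone

We give the standard Lieb-Robinson argument for Lindblad dynamics [19,24] in the form used above. Let $d=1$, and let $O$ be supported on an interval $\Lambda$ of at most $\ell$ sites. Each $\mathcal L_y$ has norm at most

$$
b=2+2m .
$$

Hence $f_y(u)=\|\mathcal L_ye^{u\mathcal L}O\|\le b\|O\|$.

The terms $\mathcal L_{y'}$ with $|y'-y|>2R$ commute with $\mathcal L_y$, and their sum generates a contraction semigroup. Duhamel's formula therefore gives

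$$
f_y(u)\le f_y(0)+b\sum_{|y'-y|\le2R}\int_0^udv\,f_{y'}(v).
$$

Moreover, $f_y(0)=0$ if $\operatorname{dist}(y,\Lambda)>R$. With $b'=(4R+1)b$, induction on $j$ shows that

$$
f_y(u)\le b\|O\|\frac{(b'u)^j}{j!}\le b\|O\|\,e^{eb'u-j}\qquad\text{if }\operatorname{dist}(y,\Lambda)>2Rj .
$$

At most $4R$ sites have a distance in $(2Rj,2R(j+1)]$. Put $j_0=\lceil(eb'+1)u\rceil$. The sum of $f_y(u)$ over all sites farther than $2Rj_0$ from $\Lambda$ is then at most $Ce^{-u}\|O\|$. For $u\ge\ell\ge1$, the remaining sites number at most $\ell+4Rj_0\le Cu$.

## Appendix B: Operators revealed by the noise

We fix $x\in\Omega$ and $s\in[0,t-1]$, and study the linear functional

$$
\phi(X)=\langle[X,O_s]\rangle_s .
$$

For $n\ge1$, let $J_n=\{y\in\Omega:|y-x|\le2Rn\}$. This set has at most $V_n=(4Rn+1)^d$ sites. Let $\mathfrak A_n$ be the algebra of operators supported on $J_n$. The generator maps $\mathfrak A_n$ into $\mathfrak A_{n+1}$. We write $\alpha_n$ for the norm of $\phi$ on $\mathfrak A_n$, so that

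$$
\alpha_1=\chi_x(s),\qquad \alpha_n\le2\|O\|.
$$

We will compare $\alpha_1$ with

$$
\delta_x(s)=\sum_ye^{-|y-x|/(2R)}\,w_y,\qquad w_y^2=\int_s^{s+1}ds'\,D_y(s').
$$

By definition,

$$
\sum_{y\in J_k}w_y\le e^k\,\delta_x(s). \tag{B1}
$$

Young's convolution inequality and Eq. (11) give

$$
\int_0^{t-1}ds\sum_x\delta_x(s)^2\le C\,\langle\Delta O^2\rangle_t. \tag{B2}
$$

Let $0<\eta\le1/2$. A *source of strength $\eta$ on $J_n$* is a map

$$
\mathcal MX=AX+XB,\qquad A=\sum_\mu\zeta'_\mu L_\mu^\dagger,\quad B=\sum_\mu\zeta_\mu L_\mu .
$$

The complex coefficients have modulus at most $\eta$, and vanish unless $\mu=(y,a)$ with $y\in J_n$ and $a\le m_0$. Thus $\|A\|+\|B\|\le mV_n$, and $\mathcal M$ preserves the operators supported on any set containing $J_n$. We define the entire functions

$$
Y(z)=e^{z\mathcal L+\mathcal M}\,\mathbb 1,\qquad g(z)=\phi\big(Y(z)\big).
$$

For real $u>0$, the average of $Y(u)$ is a generating function of the field emitted during a time $u$. Once emitted, this field commutes with the system, which suggests that $g(u)$ is small. Using the environment in this way is the idea behind the purification bounds of quantum metrology [25]. The proofs below involve only finite matrices.

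We first show that the values $g(0)$ control $\phi$. This is the only place where completeness is used.

**Lemma 1.** *There are constants $\kappa\ge1$ and $p_0$, depending only on the $c_a$, such that*

$$
\alpha_n\le(\kappa\,\eta^{-p_0})^{V_n}\,\sup_{\mathcal M}|g(0)|,
$$

*where the supremum runs over all sources of strength $\eta$ on $J_n$.*

*Proof.* The operator $Y(0)=e^Ae^B$ is the tensor product, over $y\in J_n$, of the matrices

$$
\exp\Big(\sum_a\zeta'_{ya}c_a^\dagger\Big)\exp\Big(\sum_a\zeta_{ya}c_a\Big).
$$

By (A2), the Taylor coefficients of this one-site function span all $q\times q$ matrices. Choose a basis $E_1,\dots,E_{q^2}$ among them, and let $p_0$ be the largest total degree that occurs. Let $F_i$ be the dual basis, $\operatorname{tr}(F_iE_j)=\delta_{ij}$, and set $\kappa=\max(1,\sum_i\operatorname{tr}|F_i|)$.

Expand $X\in\mathfrak A_n$ in tensor products of the $E_i$. The coefficients are $\operatorname{tr}[(\bigotimes_yF_{i_y})X]$, with the trace taken over $J_n$. Their absolute values sum to at most $\kappa^{V_n}\|X\|$.

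Each number $\phi(\bigotimes_yE_{i_y})$ is a Taylor coefficient of $g(0)$ as a function of $(\zeta,\zeta')$, of degree at most $p_0V_n$. Cauchy's estimate on the polydisc of radius $\eta$ proves the claim. ∎

Next we control the spreading of $Y(z)$. The second part of the following lemma adapts Araki's estimate for complex times [26]. We set

$$
r=(2R+1)^d,\qquad u_0=\frac{1}{2e^2br^2}<1 .
$$

**Lemma 2.** *Let $|z|\le u_0$, and let $\mathcal M$ be a source on $J_n$.*

*(i) In any dimension, $Y(z)=\sum_{j\ge0}Y_j$ with $Y_j\in\mathfrak A_{n+j}$ and $\|Y_j\|\le C^{V_n}e^{-2j}$.*

*(ii) If $d=1$, then $Y(z)=\sum_{j\ge0}Z_j$ with $Z_j\in\mathfrak A_{n+j}$ and $\|Z_j\|\le C^n/j!$.*

*Proof.* (i) Let $Y_j$ be the term of order $z^j$ in the Dyson series,

$$
Y_j=z^j\sum_{y_1,\dots,y_j}\int d\boldsymbol\tau\;e^{\tau_j\mathcal M}\mathcal L_{y_j}\cdots e^{\tau_1\mathcal M}\mathcal L_{y_1}e^{\tau_0\mathcal M}\,\mathbb 1 .
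$$

The integral runs over the simplex $\tau_i\ge0$, $\sum_i\tau_i=1$, of volume $1/j!$. Clearly $Y_j\in\mathfrak A_{n+j}$.

After $i$ factors $\mathcal L_y$, the operator is supported on at most $V_n+ir$ sites. The next factor annihilates it unless their supports overlap. This leaves at most $r^2(V_n+i)$ choices of $y_{i+1}$. Hence

$$
\|Y_j\|\le e^{mV_n}(br^2|z|)^j\binom{V_n+j-1}{j}\le(2e^m)^{V_n}e^{-2j}.
$$

(ii) Let $\mathcal L^{(k)}$ be the sum of the $\mathcal L_y$ with $|y-x|\le2Rk-R$. It preserves $\mathfrak A_k$, and $\mathcal L=\mathcal L^{(k+1)}$ on $\mathfrak A_k$.

For $v\in[0,1]$, define $Z_j(v)\in\mathfrak A_{n+j}$ by

$$
d_vZ_j=\big(z\mathcal L^{(n+j)}+\mathcal M\big)Z_j+z\big(\mathcal L^{(n+j)}-\mathcal L^{(n+j-1)}\big)Z_{j-1},
$$

with $Z_{-1}=0$, $Z_0(0)=\mathbb 1$, and $Z_j(0)=0$ for $j\ge1$. Only finitely many $Z_j$ are nonzero, because $\Omega$ is finite. Their sum solves $d_vZ=(z\mathcal L+\mathcal M)Z$, so it equals $Y(z)$ at $v=1$.

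In one dimension, $\mathcal L^{(k)}$ has at most $4Rk$ terms, while $\mathcal L^{(k+1)}-\mathcal L^{(k)}$ has at most $4R$. Put $\beta=4Rbu_0<\ln2$. By Gronwall's inequality, $\|Z_j(v)\|$ is bounded by the solution of

$$
d_v\xi_j=\big(\beta(n+j)+mV_n\big)\xi_j+\beta\xi_{j-1},\qquad\xi_j(0)=\delta_{j0}.
$$

This solution is

$$
\xi_j(v)=e^{(\beta n+mV_n)v}\,\frac{(e^{\beta v}-1)^j}{j!}.
$$

Since $V_n\le5Rn$, we obtain $\xi_j(1)\le C^n/j!$. ∎

We now show that $g$ is small on a real interval away from the origin.

**Lemma 3.** *For a source of strength $\eta$ on $J_n$ and $\eta^2u_0\le u\le u_0$,*

$$
|g(u)|\le C^{V_n}\,\delta_x(s),
$$

*with $C$ independent of $n$ and $\eta$.*

*Proof.* Let $\mathcal K=\mathcal L+\mathcal M/u$.

*Step 1: comparison with the true state.* We claim that, for every operator $X$ and $0\le v\le u$,

$$
\big|\langle e^{v\mathcal K}X\rangle_s\big|\le C^{V_n}\|X\|_{s+v}. \tag{B3}
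$$

Set $X_\tau=e^{(v-\tau)\mathcal K}X$ and $f(\tau)=\|X_\tau\|_{s+\tau}^2$. By Eq. (10),

$$
f'(\tau)=\sum_\mu\big\|[X_\tau,L_\mu]\big\|_{s+\tau}^2-\frac2u\operatorname{Re}\langle X_\tau^\dagger\,\mathcal MX_\tau\rangle_{s+\tau}.
$$

We write $\mathcal MX_\tau=(A+B)X_\tau+\sum_\mu\zeta_\mu[X_\tau,L_\mu]$. Applying the Cauchy-Schwarz inequality and completing the square for each $\mu$ gives

$$
f'\ge-\Big(\frac1{u^2}\sum_\mu|\zeta_\mu|^2+\frac{2mV_n}{u}\Big)f .
$$

Since $v\le u$ and $\eta^2/u\le1/u_0$, it follows that $f(0)\le e^{mV_n(2+1/u_0)}f(v)$. This proves Eq. (B3), because $|\langle X_0\rangle_s|^2\le f(0)$.

*Step 2: one ordering of the commutator.* Let $U_v=e^{v\mathcal K}\mathbb 1$, so that $U_0=\mathbb 1$ and $U_u=Y(u)$. For any operators $U$ and $X$, we have $\mathcal M(UX)-(\mathcal MU)X=U[X,B]$. Together with Eq. (10), this gives

$$
d_v\,e^{v\mathcal K}\big(U_{u-v}\,O_{s+v}\big)=e^{v\mathcal K}\sum_\mu W_\mu\,[O_{s+v},L_\mu],
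$$

where

$$
W_\mu=[L_\mu^\dagger,U_{u-v}]+\frac{\zeta_\mu}{u}\,U_{u-v}.
$$

We integrate over $0\le v\le u$, take the average at time $s$, and use Eq. (B3):

$$
\big|\langle Y(u)O_s\rangle_s-\langle e^{u\mathcal K}O_{s+u}\rangle_s\big|
\le C^{V_n}\sum_\mu\int_0^udv\,\|W_\mu\|\,\big\|[O_{s+v},L_\mu]\big\|_{s+v}. \tag{B4}
$$

Lemma 2(i) applies to every $U_v$, since $(v/u)\mathcal M$ is again a source. The operator $L_{ya}^\dagger$ commutes with $\mathfrak A_{n+j}$ unless $y\in J_{n+j+1}$. Therefore

$$
\|W_{ya}\|\le C^{V_n}\Big(\sum_{j\ge0}e^{-2j}\,\mathbf 1_{y\in J_{n+j+1}}+\frac\eta u\,\mathbf 1_{y\in J_n}\Big).
$$

By the Cauchy-Schwarz inequality, we also have

$$
\int_0^udv\,\big\|[O_{s+v},L_{ya}]\big\|_{s+v}\le\sqrt u\,w_y .
$$

Using Eq. (B1), the right side of Eq. (B4) is thus at most

$$
C^{V_n}\Big(\sum_{j\ge0}e^{n+1-j}+\frac{\eta}{\sqrt u}\,e^n\Big)\delta_x(s).
$$

Since $\eta/\sqrt u\le u_0^{-1/2}$ and $n\le V_n$, we conclude that

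$$
\big|\langle Y(u)O_s\rangle_s-\langle e^{u\mathcal K}O_{s+u}\rangle_s\big|\le C^{V_n}\delta_x(s). \tag{B5}
$$

*Step 3: the other ordering.* The map $\widetilde{\mathcal M}X=B^\dagger X+XA^\dagger$ is also a source of strength $\eta$ on $J_n$. The corresponding generator $\widetilde{\mathcal K}$ satisfies $(e^{u\widetilde{\mathcal K}}X)^\dagger=e^{u\mathcal K}X^\dagger$. We apply Eq. (B5) to $\widetilde{\mathcal M}$ and take the complex conjugate. As $O_s$ and $O_{s+u}$ are Hermitian, this gives

$$
\big|\langle O_sY(u)\rangle_s-\langle e^{u\mathcal K}O_{s+u}\rangle_s\big|\le C^{V_n}\delta_x(s).
$$

Both orderings are close to the same number, and their difference is $g(u)$. ∎

## Appendix C: Extrapolation and proof of Theorem 3

Lemma 1 requires $g(0)$, whereas Lemma 3 controls $g$ only at positive times. Analyticity connects the two.

**Lemma 4.** *Let $g$ be entire and $0<\eta\le1/2$. Suppose that $|g|\le M_0$ on $[\eta^2u_0,u_0]$ and $|g|\le M_1$ on the disc $|z|\le u_0$. Then*

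$$
|g(0)|\le M_0^{1-\theta}M_1^{\theta},\qquad\theta=\frac4\pi\arcsin\eta\le\frac43\eta .
$$

*Proof.* Substitute $z=u_0[\eta^2-(1-\eta^2)\xi^2]$, with $\xi$ in the half-disc $|\xi|\le1$, $\operatorname{Re}\xi\ge0$. The resulting function is bounded by $M_0$ on the diameter and by $M_1$ on the semicircle.

The harmonic measure of the semicircle is $(4/\pi)\operatorname{Re}\arctan\xi$. The point $z=0$ corresponds to $\xi=\eta/\sqrt{1-\eta^2}$, where this measure equals $\theta$. The maximum principle for the subharmonic function $\ln|g|$, known in this form as the two-constants theorem [27], gives the claim. The bound on $\theta$ follows from the convexity of $\arcsin$ on $[0,1/2]$. ∎

*Proof of Eq. (12).* Let $d=1$ and $\eta=1/2$, so that $\theta=2/3$. By Lemma 2(ii), on the disc $|z|\le u_0$ we have

$$
|g(z)|\le C^n\sum_{j\ge0}\frac{\alpha_{n+j}}{j!}.
$$

We combine this with Lemmas 1, 3 and 4, and use $V_n\le5Rn$. There is then a constant $C_1\ge1$ such that, for all $n\ge1$,

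$$
\alpha_n\le C_1^{\,n}\,\delta_x(s)^{1/3}\Big(\sum_{j\ge0}\frac{\alpha_{n+j}}{j!}\Big)^{2/3}. \tag{C1}
$$

This bounds the response on each interval by the responses on larger intervals. To close the hierarchy, set

$$
\lambda=C_1^3,\qquad\alpha_*=\sup_{n\ge1}\lambda^{-n}\alpha_n .
$$

The supremum is finite because $\alpha_n\le2\|O\|$. The sum in Eq. (C1) is at most $\alpha_*\lambda^ne^\lambda$. All factors that depend on $n$ now cancel, and we obtain

$$
\alpha_*\le\delta_x(s)^{1/3}\,\big(\alpha_*e^{\lambda}\big)^{2/3}.
$$

Hence $\alpha_*\le e^{2\lambda}\delta_x(s)$, and

$$
\chi_x(s)=\alpha_1\le\lambda e^{2\lambda}\,\delta_x(s).
$$

Squaring, summing over $x$, integrating over $s$ and using Eq. (B2) proves Eq. (12). ∎

*Proof of Eq. (13).* Let $d$ be arbitrary, and normalize $\|O\|=1$. We take $n=1$. By Lemma 2(i), $|g(z)|\le2\|Y(z)\|\le C$ on the disc. Lemmas 1, 3 and 4 then give

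$$
\chi_x(s)\le C\,\eta^{-p_0V_1}\,\delta_x(s)^{1-\theta}.
$$

Choose

$$
\eta=\frac1{2+\ln(Nt)},\qquad\epsilon=\frac1{\sqrt{Nt}} .
$$

Then $\epsilon^{-\theta}\le e^{2/3}$. Distinguishing the cases $\delta\ge\epsilon$ and $\delta<\epsilon$ shows that $\delta^{1-\theta}\le\epsilon^{-\theta}(\delta+\epsilon)$ for all $\delta\ge0$. Therefore

$$
\chi_x(s)^2\le C\,\big[2+\ln(Nt)\big]^{2p_0V_1}\Big(\delta_x(s)^2+\frac1{Nt}\Big).
$$

We sum over $x$, integrate over $s$, and use Eq. (B2) with $\langle\Delta O^2\rangle_t\le1$. Since $Nt\ge2$, this proves Eq. (13) with $p=2p_0V_1$. ∎
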